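# Worst-Case Bias of Spatial-Sign Diagonal Standardization under Elliptical Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-invariant spatial-sign tests standardize the coordinates through a diagonal fixed-point equation. Feng and Wang (2026) observed that, under strong dependence, this equation need not recover the diagonal of the elliptical shape matrix. We determine exactly how wrong its population solution can be. Distortion is measured by the largest factor by which a ratio of two diagonal entries is misstated. For every dimension $p$ and integer $1\le m<p$, we find a correlation matrix of greatest distortion among those with largest eigenvalue at most $m$. It consists of one uncorrelated coordinate and perfectly correlated blocks that are as large as possible. The maximum over all correlation matrices is $p-1$. For $m=\tau p$ and $p\to\infty$, the maximum has an explicit finite limit if $\tau<1/2$ and is asymptotic to $\log p/\{2(1-\tau)\}$ if $1/2\le\tau<1$. When the center is known and the largest eigenvalue is at most $p/k$ for a fixed integer $k\ge3$, the sample solution is uniformly consistent for the population solution if and only if $\log p=o(n^{1-2/k})$. These results hold for every positive radial variable.

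**MSC2020 subject classifications:** Primary 62H12; secondary 62G35, 62H15.

## 1 Introduction

High-dimensional location tests usually avoid inverting a covariance matrix, but they must still put the coordinates on a common scale. Srivastava and Du (2008) and Park and Ayyala (2013) used the sample variances for this purpose. For heavy-tailed data, Feng, Zou and Wang (2016) used a diagonal version of the estimating equations of Tyler (1987) and Hettmansperger and Randles (2002). Their standardizer makes all coordinates of the spatial sign have the same second moment. It underlies the tests of Feng and Sun (2016), Li, Wang and Zou (2016) and Liu et al. (2024); see Feng (2026) for a survey.

The theory of these tests restricts the correlation matrix $R$. Feng and Sun (2016) assumed $\operatorname{tr}(R^2)-p=o(p^2/n)$. Liu et al. (2024) required absolute row sums of order $p^{1-\delta}$ for some $\delta>0$. Both conditions force $\lambda_{\max}(R)=o(p)$ and so exclude pervasive factors. Feng and Wang (2026) pointed out that the fixed point can miss the diagonal shape under stronger dependence, and replaced it by pairwise-difference quantile (PDQ) scales. They did not quantify the discrepancy.

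A related literature studies the spatial sign covariance matrix under a fixed standardization. Vogel, Köllmann and Fried (2008) and Croux, Dehon and Yadine (2010) gave its eigenvalues in two dimensions. Dürre, Tyler and Vogel (2016) obtained an integral formula in every dimension and proved that these eigenvalues are closer together than those of the shape matrix. Such results describe the eigenbasis. The diagonal fixed point is defined in the coordinate basis, and solving for it changes both eigenvalues and eigenvectors. To our knowledge, no bound on its bias is available for arbitrary correlation.

This paper asks how large that bias can be. We solve the extremal problem exactly, in every dimension and under every integer bound on $\lambda_{\max}(R)$. The solution has four regimes. The worst-case distortion tends to one precisely when the bound is $o(p)$. It stays bounded when the bound is a fixed fraction of $p$ below one half, and grows logarithmically for fractions in $[1/2,1)$. With no bound it equals $p-1$.

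We also find a sampling effect, separate from the bias. For a known center and $\lambda_{\max}(R)\le p/k$, with $k\ge3$ a fixed integer, the estimator converges uniformly to its own target if and only if $\log p=o(n^{1-2/k})$. By comparison, under their regularity conditions the PDQ scales of Feng and Wang (2026, Theorem 2.1) need only $\log p=o(n)$, whatever the correlation.

Section 2 defines the distortion and states the results. Section 3 gives numerical values, and Section 4 concludes. Proofs are in Appendix A, and Appendix B treats benchmark correlation structures.

**Notation.** Put $U(x)=x/\|x\|$ for $x\ne0$, $U(0)=0$, and $\operatorname{osc}(x)=\max_jx_j-\min_jx_j$. The $m\times m$ matrix of ones is $J_m$, and $\oplus$ is the block-diagonal sum. For positive diagonal matrices $D,D'$, Hilbert's projective distance is $d_H(D,D')=\operatorname{osc}\{\log(d_j/d'_j)\}_{j\le p}$. The variables $g,g_1,g_2$ are standard normal and $\chi_k^2$ is chi-square; they are independent when they appear together. Positive constants $c,C$ may change between displays.

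## 2 Method

Let $p\ge2$ and
$$
X=\theta+(D^\circ)^{1/2}R^{1/2}\xi u. \tag{1}
$$
Here $D^\circ$ is positive diagonal, $R$ is a correlation matrix, $u$ is uniform on the unit sphere, and $\xi>0$ is independent of $u$. We allow singular $R$ so that the maxima below are attained.

For a positive diagonal $D$, put
$$
S(D)=U\{D^{-1/2}(X-\theta)\},\qquad \Omega(D)=\mathbb E\{S(D)S(D)^\top\}.
$$
By central symmetry, $\theta$ solves the population location equation of Feng, Zou and Wang (2016) for every $D$. Their population scale update is $\mathcal F(D)=pD\operatorname{diag}\Omega(D)$, with fixed-point equation
$$
p\operatorname{diag}\Omega(D^*)=I_p. \tag{2}
$$
Define the **distortion**
$$
\kappa(R)=\exp d_H(D^*,D^\circ)=\max_{j,l}\frac{d_j^*/d_l^*}{d_j^\circ/d_l^\circ}.
$$
Thus $\kappa(R)=1$ means that (2) recovers the diagonal shape up to a scalar. The first result shows that $\kappa$ is well defined.

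**Proposition 2.1.** *Under (1), equation (2) has a solution that is unique up to a scalar. The distortion depends only on $R$ and is continuous in $R$. If $\omega(R)$ is the ratio of the largest to the smallest diagonal entry of $\Omega(D^\circ)$, then*
$$
\omega(R)^{3/5}\le\kappa(R)\le\omega(R)^3 .
$$

For real $m\in[1,p]$, let
$$
K_p(m)=\max\{\kappa(R):\lambda_{\max}(R)\le m\}.
$$
By continuity, this is also the supremum over positive definite $R$. For an integer $1\le m\le p-1$, write $p-1=km+r$ with $0\le r<m$, and set
$$
R_{p,m}=\underbrace{J_m\oplus\cdots\oplus J_m}_{k}\oplus J_r\oplus J_1,
$$
omitting $J_r$ if $r=0$. Our main result is that this matrix is least favorable.

**Theorem 2.1.** *Under (1), for every $p\ge2$ and every integer $1\le m\le p-1$,*
$$
K_p(m)=\kappa(R_{p,m})=\frac1{ma},
$$
*where $(s,a)$ is the unique nonnegative solution of*
$$
\mathbb E\frac{sg_1^2}{\chi_k^2+sg_1^2+ag_2^2}=\frac rp,\qquad
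\mathbb E\frac{ag_2^2}{\chi_k^2+sg_1^2+ag_2^2}=\frac1p. \tag{3}
$$
*Moreover, $K_p(p)=K_p(p-1)=p-1$.*

The next two bounds require no integration.

**Proposition 2.2.** *Under (1), $\kappa(R)\le\lambda_{\max}(R)$. If $\lambda_{\max}(R)<p/2$, then also*
$$
\kappa(R)\le\frac{p}{p-2\lambda_{\max}(R)}. \tag{4}
$$

In high dimension, the worst case changes order when one factor may carry half of the trace.

**Theorem 2.2.** *Under (1), fix $\tau\in(0,1)$ and let $p\to\infty$.*

*(i) If $\tau<1/2$, put $k=\lfloor1/\tau\rfloor$ and let $s\in[0,1)$ solve $\mathbb E\{\chi_k^2/(\chi_k^2+sg^2)\}=k\tau$. Then*
$$
K_p(\tau p)\to K(\tau)=\frac1\tau\,\mathbb E\frac1{\chi_k^2+sg^2}<\infty .
$$
*In particular, $K(1/k)=k/(k-2)$ for integers $k\ge3$.*

*(ii) If $\tau\ge1/2$, then*
$$
K_p(\tau p)\sim\frac{\log p}{2(1-\tau)} .
$$

By (4), part (i) and the monotonicity of $K_p$, we have $K_p(m_p)\to1$ if and only if $m_p=o(p)$.

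We turn to the sample equation, for which two assumptions are needed.

**Assumption 2.1.** The observations $X_1,\dots,X_n$ are independent copies of (1), and $\theta$ is known.

**Assumption 2.2.** For some integer $k\ge3$, $\lambda_{\max}(R)\le p/k$.

If the center is unknown, Assumption 2.1 holds for the differences $X_{2i}-X_{2i-1}$, which have center zero and the same shape. Let $\widehat\Omega(D)$ be the sample version of $\Omega(D)$, and let $\widehat D$ solve $p\operatorname{diag}\widehat\Omega(\widehat D)=I_p$. This equation rescales the almost surely positive matrix $\{(X_{ij}-\theta_j)^2\}$ to constant row sums and constant column sums. By Sinkhorn (1967), a solution exists and is unique up to a scalar. Set
$$
L=\log(np),\qquad \varepsilon_n=(L/n)^{1/2}+Ln^{2/k-1}.
$$

**Theorem 2.3.** *Suppose Assumption 2.1 holds.*

*(i) Under Assumption 2.2, if $\varepsilon_n\to0$, then $d_H(\widehat D,D^*)=O_p(\varepsilon_n)$, uniformly in $R$, $D^\circ$ and the radial law.*

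*(ii) Fix an integer $k\ge3$, and suppose $p\ge n^2$ and $L\ge n^{1-4/k}$. There are $c>0$ and matrices $R$ satisfying Assumption 2.2 such that, for all large $n$,*
$$
\mathbb P\{d_H(\widehat D,D^*)\ge\log(1+cLn^{2/k-1})\}\ge1/2 .
$$

**Corollary 2.1.** *Suppose Assumption 2.1 holds. For fixed $k\ge3$, $d_H(\widehat D,D^*)\to0$ in probability uniformly under Assumption 2.2 if and only if $\log p=o(n^{1-2/k})$. If $\lambda_{\max}(R)=o(p)$ and $\log p=O(n^{1-c})$ for some $c>0$, then $d_H(\widehat D,D^\circ)\to0$ in probability.*

Finally, the distortion can cost power. To isolate it from estimation error, consider the two-sample statistic of Feng and Wang (2026) with a deterministic standardizer,
$$
T_n(D)=-\frac1{n^2}\sum_{i,j=1}^nU\{D^{-1/2}(X_{1i}-\widehat\theta_2)\}^\top U\{D^{-1/2}(X_{2j}-\widehat\theta_1)\}.
$$
Here $\widehat\theta_1,\widehat\theta_2$ are the $D$-standardized spatial medians. The test rejects when $nT_n(D)/2$ exceeds the upper $\beta$-quantile of its fixed-$p$ limiting null law. Let $c_\beta$ be the upper $\beta$-quantile of $\chi_1^2$.

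**Proposition 2.3.** *Consider two independent Gaussian samples with covariance $R_{p,p-1}$, whose means differ only in coordinate $p$, by $h(2/n)^{1/2}$. Fix $c>0$, and let $n\to\infty$ and then $p\to\infty$. The power tends to $\mathbb P(\chi_1^2+c^2>c_\beta)$ in each of the cases*
$$
D=D^\circ,\quad h^2=\frac{2\pi c^2p}{\log^2p};
\qquad\qquad
D=D^*,\quad h^2=\frac p4\cdot\frac{2\pi c^2p}{\log^2p}.
$$
*At the first signal strength with $c^2>c_\beta$, the power tends to $1$ for $D^\circ$ and to $\beta$ for $D^*$.*

## 3 Numerical study

The values in this section are computed from Theorem 2.2 and the closed forms in Appendix B; no simulation is involved. Table 1 compares the limiting worst case with the bound (4).

**Table 1.** Limiting worst-case distortion when $\lambda_{\max}(R)\le\tau p$.

| $\tau$ | 1/10 | 1/5 | 1/4 | 1/3 | 0.40 | 0.45 |
|---|---|---|---|---|---|---|
| $K(\tau)$ | 1.25 | 1.67 | 2.00 | 3.00 | 3.53 | 4.29 |
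| $(1-2\tau)^{-1}$ | 1.25 | 1.67 | 2.00 | 3.00 | 5.00 | 10.00 |

First, the bound is attained in the limit when $1/\tau$ is an integer, but is loose near $\tau=1/2$. The divergence there is slow: $K_{101}(50)\approx4.99$ and $K_{1001}(500)\approx7.65$.

Second, strong dependence alone does not cause bias. Compound symmetry has $\kappa=1$ exactly, and the AR(1) structure with parameter $0.9$ has $\kappa\le p/(p-38)$ for $p>38$. These are the two designs simulated by Feng and Wang (2026).

Third, uneven exposure to a factor does cause bias. Suppose a fraction of the coordinates have common correlation $0.9$ and the rest are uncorrelated. The limiting distortion is about $1.9$ for the fraction $1/2$ and about $3.0$ for the fraction $9/10$.

## 4 Conclusion

We have found the exact worst-case distortion of the spatial-sign diagonal standardizer under every integer bound on the largest eigenvalue of the correlation matrix. For a known center and $\lambda_{\max}(R)\le p/k$, we have also found the dimension at which the estimator stops converging uniformly to its own target. Both results quantify what is gained by using marginal scales such as PDQ.

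The population results apply equally to the joint location and scale equations. Theorem 2.3 does not cover a jointly estimated center, and that extension remains open.

## Appendix A. Proofs of the main results

### A.1 Auxiliary lemmas

The law of $S(D)$ does not involve $\xi$, so we may take $X$ Gaussian. A *spectrum* $\lambda$ is a finite list of numbers in $[0,1]$, not all zero. Zeros may be appended freely, and $\cup$ denotes concatenation. Define
$$
\phi_\lambda(x)=\prod_i(1+\lambda_ix)^{-1/2},\qquad
\langle h\rangle_\lambda=\frac12\int_0^\infty h(x)\phi_\lambda(x)\,dx,
$$
$$
h_t(x)=\frac t{1+tx},\qquad f_\lambda(t)=\langle h_t\rangle_\lambda,\qquad
\psi_\lambda(t)=\Big\langle\frac1{1+tx}\Big\rangle_\lambda .
$$
The function $f_\lambda$ is concave and strictly increasing on $[0,1]$, with $f_\lambda(0)=0$. The function $\psi_\lambda$ is decreasing, and $f_\lambda(t)=t\psi_\lambda(t)$ for $t>0$.

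**Lemma A.1.** *Let $Y\sim N(0,\Sigma)$, where $\Sigma=\sum_i\lambda_iv_iv_i^\top$ is a spectral decomposition with $1\ge\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda_1>0$. Put $S=U(Y)$, $\Omega=\mathbb E SS^\top$ and $\delta_i=f_\lambda(\lambda_i)$.*

*(i) $\Omega=\sum_i\delta_iv_iv_i^\top$. If $\Sigma$ has rank at most two, then $\delta_i=\sqrt{\lambda_i}/(\sqrt{\lambda_1}+\sqrt{\lambda_2})$.*

*(ii) $\mathbb E S_j^2S_l^2\ge\Omega_{jj}\Omega_{ll}/3$ for all $j,l$.*

*Proof.* Part (i) is Proposition 3 of Dürre, Tyler and Vogel (2016), together with the bivariate formula of Vogel, Köllmann and Fried (2008).

For (ii), use $\|Y\|^{-4}=\frac14\int_0^\infty xe^{-x\|Y\|^2/2}dx$. The factor $e^{-x\|Y\|^2/2}$ turns the law of $Y$ into $\phi_\lambda(x)$ times a centered Gaussian law with covariance $B=\Sigma(I+x\Sigma)^{-1}$. Hence
$$
\mathbb E S_j^2S_l^2=\tfrac12\langle x(B_{jj}B_{ll}+2B_{jl}^2)\rangle_\lambda
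\ge\sum_{i,i'}v_{ij}^2v_{i'l}^2M_{ii'},\qquad
M_{ii'}=\tfrac12\langle xh_{\lambda_i}h_{\lambda_{i'}}\rangle_\lambda .
$$
For $\lambda_i>0$, let $\pi_i$ be the probability density $h_{\lambda_i}\phi_\lambda/(2\delta_i)$. The ratio $\pi_i/\pi_1$ is nondecreasing, so $\pi_i$ stochastically dominates $\pi_1$. Since $xh_t(x)$ is nondecreasing,
$$
M_{ii'}\ge\frac{\delta_i}{\delta_1}M_{1i'}\ge\frac{\delta_i\delta_{i'}}{\delta_1^2}M_{11}.
$$
Finally, $3M_{11}=\mathbb E(v_1^\top S)^4\ge\delta_1^2$. ∎

Let $N_\lambda(t)=\#\{i:\lambda_i>t\}$. Write $\lambda\lhd\mu$ if, for some $t_0\in[0,1]$,
$$
N_\lambda\ge N_\mu\ \text{on }(0,t_0),\qquad N_\lambda\le N_\mu\ \text{on }(t_0,1).
$$
This relation is preserved when the same entries are appended to both lists.

For $\nu\ge0$, let $[\nu]$ consist of $\lfloor\nu\rfloor$ ones and the entry $\nu-\lfloor\nu\rfloor$. Then $\lambda\lhd[\nu]$ for every list $\lambda$. Indeed, $N_{[\nu]}$ takes only the values $\lfloor\nu\rfloor+1$ and $\lfloor\nu\rfloor$ on $(0,1)$. Once the nonincreasing integer function $N_\lambda$ falls below $N_{[\nu]}$, it cannot exceed it again.

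Call $h\ge0$ *admissible* if $(1+x)h(x)$ is bounded and nondecreasing. Each $h_t$ with $t\in[0,1]$ is admissible. The next proof is a single-crossing argument of the classical kind (Karlin and Novikoff, 1963).

**Lemma A.2.** *If $\lambda\lhd\mu$ and $\psi_\lambda(1)\le\psi_\mu(1)$, then every admissible $h$ satisfies*
$$
\frac{\langle h\rangle_\lambda}{\psi_\lambda(1)}\le\frac{\langle h\rangle_\mu}{\psi_\mu(1)} .
$$

*Proof.* We have
$$
2\log\frac{\phi_\mu(x)}{\phi_\lambda(x)}
=\frac{x}{1+t_0x}\int_0^1\{N_\lambda(t)-N_\mu(t)\}\frac{1+t_0x}{1+tx}\,dt .
$$
The fraction inside the integral increases in $x$ for $t<t_0$ and decreases for $t>t_0$. The integral is therefore nondecreasing in $x$. The prefactor is positive and increasing. Since $\psi_\mu(1)/\psi_\lambda(1)\ge1$, the set where $\phi_\mu/\phi_\lambda>\psi_\mu(1)/\psi_\lambda(1)$ is empty or an upper half-line. Thus the probability density $\phi_\mu(x)/\{2(1+x)\psi_\mu(1)\}$ stochastically dominates its counterpart for $\lambda$. Integrate $(1+x)h(x)$ against both densities. ∎

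Fix $a\in(0,1]$. For $0\le y<a\le z\le1$, interpolating $t\mapsto h_t(x)$ linearly between $y$ and $z$ gives, at $t=a$,
$$
h_{y,z}(x)=\frac{a+yzx}{(1+yx)(1+zx)} .
$$
This function is a convex combination of $h_y$ and $h_z$, so it is admissible. By concavity in $t$, it is nondecreasing in $y$ and at most $h_a$.

**Lemma A.3.** *Suppose $y+z\ge2a$, and put $b=y+z-a$. If $\lambda=\lambda'\cup\{y,z\}$ and $\widetilde\lambda=\lambda'\cup\{a,b\}$, then*
$$
\psi_{\widetilde\lambda}(1)\le\psi_\lambda(1),\qquad
\langle h_{y,z}\rangle_\lambda\le\langle h_a\rangle_{\widetilde\lambda}.
$$

*Proof.* Put $\sigma=y+z$ and $P_d(x)=1+\sigma x+dx^2$. Since $ab-yz=(z-a)(a-y)\ge0$, we have $P_{ab}\ge P_{yz}$. This gives the first inequality.

The two sides of the second are the values at $d=yz$ and $d=ab$ of
$$
I(d)=\frac12\int_0^\infty\phi_{\lambda'}(x)\,(a+xd)\,P_d(x)^{-3/2}\,\mathrm dx .
$$
This function is continuous on $[yz,ab]$ by dominated convergence. In the interior,
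$$
\frac{\partial}{\partial d}\frac{a+xd}{P_d(x)^{3/2}}
=\frac{x\{1+(\sigma-3a/2)x-x^2d/2\}}{P_d(x)^{5/2}} .
$$
The right side changes sign once, from positive to negative, at some $x_0$. Since $\phi_{\lambda'}$ is nonincreasing, $I'(d)\ge\phi_{\lambda'}(x_0)I_0'(d)$, where $I_0$ is $I$ with $\phi_{\lambda'}$ replaced by $1$. Factorizing $P_d$ and interpolating the rank-two formula of Lemma A.1 gives
$$
I_0(d)=\frac{a+\sqrt d}{\sigma+2\sqrt d}.
$$
This is nondecreasing because $\sigma\ge2a$. ∎

**Lemma A.4.** *Let $\mu=[k+s]\cup\{a\}$, where $k\ge1$ is an integer and either $s=0$ or $a\le s\le1$. If $\lambda$ contains entries $y<a\le z$ and $\psi_\lambda(1)\le\psi_\mu(1)$, then*
$$
\frac{\langle h_{y,z}\rangle_\lambda}{\psi_\lambda(1)}\le\frac{f_\mu(a)}{\psi_\mu(1)} .
$$

*Proof.* If $\lambda\lhd\mu$, the claim follows from $h_{y,z}\le h_a$ and Lemma A.2. This covers $s=0$, since then $\mu=[k+a]$. Assume now that $s\ge a$.

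*Case 1: $y+z\ge2a$.* By Lemma A.3, the left side is at most $\langle h_a\rangle_{\widetilde\lambda}/\psi_{\widetilde\lambda}(1)$, and $\psi_{\widetilde\lambda}(1)\le\psi_\mu(1)$. The list $\widetilde\lambda$ contains $a$, so $\widetilde\lambda\lhd\mu$. Apply Lemma A.2.

*Case 2: $y+z<2a$.* As $\nu$ increases from $0$ to $\infty$, the quantity $\psi_{[\nu]\cup\{z\}}(1)$ decreases continuously and strictly to zero. Its initial value is at least $\psi_\lambda(1)$. Choose $\nu$ so that $\bar\lambda=[\nu]\cup\{z\}$ has $\psi_{\bar\lambda}(1)=\psi_\lambda(1)$. Since $\lambda\lhd\bar\lambda$, Lemma A.2 gives
$$
\langle h_{y,z}\rangle_\lambda\le\langle h_{y,z}\rangle_{\bar\lambda}.
$$

Put $y_0=2a-z\in(y,a]$. Then
$$
(1+y_0x)(1+zx)\le(1+ax)^2\le(1+sx)(1+ax).
$$
Hence $\psi_{[k+y_0]\cup\{z\}}(1)\ge\psi_\mu(1)\ge\psi_{\bar\lambda}(1)$, and so $\nu\ge k+y_0$.

If $\nu<k+a$, then $\bar\lambda$ contains $y_1=\nu-k\in[y_0,a)$. We have $h_{y,z}\le h_{y_1,z}$ and $y_1+z\ge2a$, so Case 1 applies to $\bar\lambda$.

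If $\nu\ge k+a$, then $N_{\bar\lambda}\ge k+2=N_\mu$ on $(0,a)$. On $[a,1)$, the function $N_\mu$ takes only the values $k+1$ and $k$. Therefore $\bar\lambda\lhd\mu$, and $h_{y,z}\le h_a$ together with Lemma A.2 completes the proof. ∎

### A.2 The population fixed point

*Proof of Proposition 2.1.* We use contraction in $d_H$, as Franklin and Lorenz (1989) did for finite positive matrices. Since $\partial\log S_j^2/\partial\log d_l=S_l^2-\mathbf 1\{j=l\}$, the Jacobian of $\mathcal F$ in logarithmic coordinates is
$$
P_{jl}=\mathbb E(S_j^2S_l^2)/\Omega_{jj}. \tag{5}
$$
This matrix is stochastic. Lemma A.1 gives $P_{jl}\ge\Omega_{ll}/3$, and $\sum_l\Omega_{ll}=1$. Hence $\operatorname{osc}(Px)\le\frac23\operatorname{osc}(x)$. Integration along segments shows that $\mathcal F$ is a $2/3$-contraction in $d_H$.

It therefore has a unique fixed point modulo scalars, which solves (2) because $\operatorname{tr}\Omega=1$. The triangle inequality gives
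$$
\tfrac13d_H(D,D^*)\le d_H\{D,\mathcal F(D)\}\le\tfrac53d_H(D,D^*). \tag{6}
$$
Taking $D=D^\circ$ proves the stated bounds. The matrix $\Omega(D)$ depends only on $D^{-1}D^\circ$ and $R$, and it is continuous in $R$. Continuity of $\kappa$ follows by applying (6) for a nearby $R'$, with $D$ the solution for $R$. ∎

### A.3 The worst-case distortion

Put $w_j=c\,d_j^\circ/d_j^*$ and $\Sigma=\operatorname{diag}(w)^{1/2}R\operatorname{diag}(w)^{1/2}$, with $c$ chosen so that $\lambda_1=1$. Use the notation of Lemma A.1, append a zero to $\lambda$, and write $\delta=\delta_1=\psi_\lambda(1)$. Then
$$
w_j=\sum_iv_{ij}^2\lambda_i,\qquad \frac1p=\sum_iv_{ij}^2f_\lambda(\lambda_i),\qquad \kappa(R)=\frac{w_{\max}}{w_{\min}} . \tag{7}
$$
We have $f_\lambda(t)\ge\delta t$ on $[0,1]$, and $1=\lambda_1\le w_{\max}\lambda_{\max}(R)$. Therefore
$$
w_{\max}\le\frac1{p\delta},\qquad p\delta\le\lambda_{\max}(R). \tag{8}
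$$
For $i\ge2$, Lemma A.2 with $\mu=(1,\lambda_i)$ and $t_0=1$ also gives
$$
\delta_i/\delta\le\sqrt{\lambda_i}. \tag{9}
$$
This bound is trivial for $i=1$.

*Proof of Theorem 2.1.* First take $R=R_{p,m}$. By uniqueness and symmetry, $w$ is constant on each block. A block of size $q$ and weight $w$ contributes the eigenvalue $t=qw$, and (7) says that $f(t)=q/p$. Since $f$ is increasing, the eigenvalues are ordered like the block sizes. The spectrum is thus $\mu=[k+s]\cup\{a\}$, with $s=0$ if $r=0$ and $a\le s<1$ otherwise, and
$$
f_\mu(1)=m/p,\qquad f_\mu(s)=r/p,\qquad f_\mu(a)=1/p .
$$
These equations are equivalent to (3). Any solution of (3) yields a solution of (2), so it is unique. The weight of a block with eigenvalue $t$ is $1/\{p\psi_\mu(t)\}$, which increases with $t$. Consequently,
$$
\kappa(R_{p,m})=\frac{\psi_\mu(a)}{\psi_\mu(1)}=\frac1{ma}. \tag{10}
$$

Now take any $R$ with $\lambda_{\max}(R)\le m$. By (8), $\psi_\lambda(1)\le m/p=\psi_\mu(1)$. Let $\ell$ be the piecewise linear interpolant of $f_\lambda/\delta$ at the entries of $\lambda$. It is concave and strictly increasing on $[0,1]$, with $\ell(0)=0$. Let $y<a\le z$ be adjacent nodes. Lemma A.4 gives
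$$
\ell(a)=\langle h_{y,z}\rangle_\lambda/\delta\le1/m .
$$
On the other hand, (7) and Jensen's inequality give
$$
\ell(w_{\min})\ge\frac1{p\delta}\ge\frac1m .
$$
Hence $w_{\min}\ge a$. Using (8) and the fact that $\ell(t)/t$ is nonincreasing,
$$
\kappa(R)\le\frac1{p\delta\,w_{\min}}\le\frac{\ell(w_{\min})}{w_{\min}}\le\frac{\ell(a)}a\le\frac1{ma}.
$$
This proves the first assertion.

For $m=p-1$, the rank-two formula gives $\sqrt a=1/(p-1)$, so $K_p(p-1)=p-1$. It remains to show that $\kappa(R)\le p-1$ for every $R$. For $p=2$, exchanging the coordinates shows that $\kappa=1$. For $p\ge3$, fix $j$ and put
$$
q=p\delta,\qquad \eta=1-qv_{1j}^2=p\sum_{i\ge2}\delta_iv_{ij}^2\in[0,1].
$$
Since $\sum_i\delta_i=1$, we have $\eta\le p-q$. Thus $q(1-v_{1j}^2)=q-1+\eta\le p-1$. By (9) and the Cauchy–Schwarz inequality,
$$
(\eta/q)^2\le(1-v_{1j}^2)\sum_{i\ge2}\lambda_iv_{ij}^2 .
$$
It follows that
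$$
qw_j\ge1-\eta+\frac{\eta^2}{p-1}\ge\frac1{p-1},
$$
where the last step uses $1+\eta\le p-1$. Together with $qw_{\max}\le1$, this gives $\kappa(R)\le p-1$. ∎

*Proof of Proposition 2.2.* By (7) and (9),
$$
\frac1{p\delta}\le\sum_iv_{ij}^2\sqrt{\lambda_i}\le\sqrt{w_j}.
$$
Then (8) gives $\kappa(R)\le p\delta\le\lambda_{\max}(R)$.

If $\lambda_{\max}(R)<p/2$, then $\delta<1/2$. At least three $\lambda_i$ are therefore positive, so $\psi_\lambda(0)<\infty$ and $x\phi_\lambda(x)\to0$. Integration by parts and the stochastic ordering of the densities $\pi_i$ in Lemma A.1 give
$$
\psi_\lambda(0)=\frac12\sum_{i:\lambda_i>0}\delta_i\int_0^\infty x\pi_i(x)\,dx
\ge\frac12\int_0^\infty x\pi_1(x)\,dx=\frac{\psi_\lambda(0)-\delta}{2\delta}.
$$
Thus $\psi_\lambda(0)/\delta\le(1-2\delta)^{-1}$. By (7), $w_{\min}\ge1/\{p\psi_\lambda(0)\}$, and (4) follows from (8). ∎

*Proof of Theorem 2.2.* By monotonicity, it suffices to treat $m=\lfloor\tau p\rfloor$ and $m=\lceil\tau p\rceil$. Write the spectrum in (10) as $\mu=[\nu]\cup\{a\}$. Here $\nu\ge1$ is bounded, $a\le1/m\to0$, and $\psi_\mu(1)=m/p\to\tau$.

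The map $\nu\mapsto\psi_{[\nu]}(1)$ is continuous, strictly decreasing, and equal to $1/\nu$ at integers. By dominated convergence, $\nu\to\nu_\tau$, where $\psi_{[\nu_\tau]}(1)=\tau$.

If $\tau<1/2$, then $\nu_\tau=k+s>2$, with $k,s$ as in the statement. For large $p$, $\phi_\mu(x)\le C(1+x)^{-3/2}$. Hence
$$
\psi_\mu(a)\to\psi_{[\nu_\tau]}(0)=\mathbb E(\chi_k^2+sg^2)^{-1},
$$
and (10) proves (i).

If $\tau\ge1/2$, then $2m\ge p-1$, so $\nu\le2$. Thus $\mu=(1,t,a)$, where $t\to t_\tau>0$ and $\tau=1/(1+\sqrt{t_\tau})$. Splitting the integral at $1$ and $1/a$ gives
$$
\psi_\mu(a)=\frac12\int_0^\infty\frac{dx}{(1+x)^{1/2}(1+tx)^{1/2}(1+ax)^{3/2}}
=\frac{\log(1/a)}{2\sqrt t}+O(1).
$$
Since $a\psi_\mu(a)=1/p$, we have $\log(1/a)\sim\log p$. Part (ii) follows from (10) and $\tau\sqrt{t_\tau}=1-\tau$. ∎

### A.4 The sample fixed point

*Proof of Theorem 2.3.* We may replace the standardized observations by independent $Z_i\sim N(0,R)$. Put
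$$
V_{ij}=\frac{pw_jZ_{ij}^2}{\sum_lw_lZ_{il}^2},\qquad
\bar V_j=\frac1n\sum_iV_{ij},\qquad W_i=\frac{\|Z_i\|^2}p .
$$
Then $\mathbb EV_{ij}=1$. By (4), $\kappa(R)\le3$, so
$$
Z_{ij}^2/(3W_i)\le V_{ij}\le3Z_{ij}^2/W_i. \tag{11}
$$

*Step 1: two Gaussian bounds.* The eigenvalues of $R/p$ lie in $[0,1/k]$ and sum to one. Concavity of the logarithm gives $\mathbb Ee^{-xW_i}\le(1+2x/k)^{-k/2}$. Markov's inequality with $x=k/(2t)$ yields
$$
\mathbb P(W_i\le t)\le(et)^{k/2}. \tag{12}
$$
Given $Z_{ij}=z$, the vector $Z_i$ is a fixed centered Gaussian vector shifted by $z$ times column $j$ of $R$. By Anderson (1955), the probability that it lies in a centered ball is nonincreasing in $|z|$. Chebyshev's association inequality then shows that, for nonincreasing $H\ge0$ and integers $q\ge1$,
$$
\mathbb E\{Z_{ij}^{2q}H(W_i)\}\le\mathbb E(g^{2q})\,\mathbb EH(W_i). \tag{13}
$$

*Step 2: the equation at $D^*$.* Fix $\eta\in(0,1)$ and set $t_n=\eta n^{-2/k}/e$. Constants in this step may depend on $\eta$. By (12), $\min_iW_i\ge t_n$ with probability at least $1-\eta$. Let $V'_{ij}=V_{ij}\mathbf 1\{W_i\ge t_n\}$. By (11)–(13),
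$$
0\le1-\mathbb EV'_{ij}\le3\,\mathbb E\big(W_i^{-1}\mathbf 1\{W_i<t_n\}\big)\le9/(nt_n).
$$
Next,
$$
v_n=\mathbb E\max(W_i,t_n)^{-2}\le1+2\int_{t_n}^1\min\{1,(et)^{k/2}\}\,t^{-3}dt .
$$
This is $O(n^{1/3})$ for $k=3$, $O(\log n)$ for $k=4$, and $O(1)$ for $k\ge5$. In each case $v_nL/n\le C\varepsilon_n^2$.

For integers $q\ge2$, (13) gives $\mathbb E(V'_{ij})^q\le6^qq!\,v_nt_n^{2-q}$. Bernstein's inequality in moment form and a union bound over $j$ show that, with probability at least $1-2/n$,
$$
\max_j\Big|\frac1n\sum_i(V'_{ij}-\mathbb EV'_{ij})\Big|
\le C\Big\{\Big(\frac{v_nL}n\Big)^{1/2}+\frac L{nt_n}\Big\}.
$$
As $\eta$ is arbitrary,
$$
\max_j|\bar V_j-1|=O_p(\varepsilon_n). \tag{14}
$$

*Step 3: local contraction.* The event $\{|Z_{ij}|\ge0.1,\ |Z_{il}|\ge0.1,\ W_i\le4\}$ has probability greater than $1/2$. By (11) and Hoeffding's inequality,
$$
\min_{j,l}\frac1n\sum_iV_{ij}V_{il}\ge c
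$$
with probability at least $1-p^2e^{-n/8}$, which tends to one.

The sample update $\widehat{\mathcal F}$ has Jacobian (5) with sample means in place of expectations. If $d_H(D,D^*)\le1$, each squared sign coordinate at $D$ is within a factor $e$ of its value at $D^*$. Hence, with probability tending to one, every entry of the Jacobian is at least $c_1/p$ throughout this ball, for a universal $c_1>0$. On that event, $\widehat{\mathcal F}$ contracts distances in the ball by the factor $1-c_1$.

By (14), $\Delta=d_H\{\widehat{\mathcal F}(D^*),D^*\}=O_p(\varepsilon_n)$. When $\Delta\le c_1$, the ball of radius $\Delta/c_1$ about $D^*$ is mapped into itself. It therefore contains a fixed point, which is $\widehat D$ by uniqueness. This proves (i).

*Step 4: the lower bound.* Put $m=\lfloor(p-\sqrt p)/k\rfloor$ and $q=p-km$, so that $\sqrt p\le q<\sqrt p+k$. Let $R$ consist of $k$ blocks $J_m$ followed by $I_q$. Observation $i$ is determined by independent standard Gaussian vectors $F_i\in\mathbb R^k$ and $E_i\in\mathbb R^q$, and
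$$
W_i=(m\|F_i\|^2+\|E_i\|^2)/p .
$$
Let $i_*$ minimize $\|F_i\|$, and let $j_*$ maximize $Z_{i_*j}^2$ over the last $q$ coordinates.

Since $\mathbb P(\chi_k^2\le t)\ge ct^{k/2}$ for $t\le1$, we have $\|F_{i_*}\|^2\le Cn^{-2/k}$ with probability at least $0.9$. The vector $E_{i_*}$ is standard Gaussian, and $p\ge n^2$. So, with probability tending to one,
$$
\|E_{i_*}\|^2/p\le2q/p\le n^{-2/k},\qquad Z_{i_*j_*}^2\ge\log q\ge L/3 .
$$
By (11), $V_{i_*j_*}\ge c_2Ln^{2/k}$ with probability at least $0.8$ for large $n$, for some $c_2>0$.

Condition on all $F_i$ and on $E_{i_*}$. The last $q$ weights are equal, and the other $E_i$ have independent standard normal coordinates. Thus $\sum_{i\ne i_*}V_{ij_*}$ has the same law as $\sum_{i\ne i_*}V_{ip}$. Step 2, with Chebyshev's inequality in place of Bernstein's, gives
$$
\bar V_p=1+O_p\{(v_n/n)^{1/2}+n^{2/k-1}\}.
$$
Also $V_{i_*p}/n=O_p(n^{2/k-1})$ by (11) and (12). The condition $L\ge n^{1-4/k}$ implies $\varepsilon_n\le2Ln^{2/k-1}$, so these errors are $O_p(L^{1/2}n^{2/k-1})$. Consequently,
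$$
\bar V_{j_*}\ge1+c_2Ln^{2/k-1}/2
$$
with probability at least $1/2$ for large $n$.

Replacing $D^*$ by $\widehat D$ changes each $V_{ij}$ by a factor of at most $\exp d_H(\widehat D,D^*)$, and makes every column mean equal to one. Hence $d_H(\widehat D,D^*)\ge\log\bar V_{j_*}$, which proves (ii). ∎

*Proof of Corollary 2.1.* If $\log p=o(n^{1-2/k})$, then $\varepsilon_n\to0$ and part (i) applies. Otherwise $\log p\ge cn^{1-2/k}$ along a subsequence, where part (ii) applies. For the last assertion, use part (i) with a fixed $k>\max(2,2/c)$, together with (4). ∎

### A.5 Local power

*Proof of Proposition 2.3.* Normalize $d_p=1$. The standardized data lie in a plane. In orthonormal coordinates they have covariance $\operatorname{diag}(b,1)$, with $b=p-1$ for $D^\circ$ and $b=(p-1)^2$ for $D^*$. In both cases the shift is $h(2/n)^{1/2}e_2$.

We use the standard fixed-dimensional theory of the spatial median (Oja, 2010, Chapter 6). For a centered nondegenerate bivariate Gaussian sample $Y_i$, with mean sign $\bar S$ and $G=\mathbb E\{\|Y\|^{-1}(I_2-SS^\top)\}$,
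$$
\frac1n\sum_iU(Y_i-t)=\bar S-Gt+o_p(n^{-1/2})
$$
uniformly for $\|t\|\le Cn^{-1/2}$. The spatial median equals $G^{-1}\bar S+o_p(n^{-1/2})$. In the standardized coordinates, it follows that $T_n=\|G(\widehat\theta_1-\widehat\theta_2)\|^2+o_p(n^{-1})$. Therefore
$$
nT_n/2\ \xrightarrow{d}\ (1-\delta_2)g_1^2+\{\delta_2^{1/2}g_2+h\gamma(b)\}^2,
\qquad \delta_2=\frac1{1+\sqrt b},
$$
where $\gamma(b)=G_{22}$. Gaussian integration by parts and polar coordinates give
$$
\gamma(b)=\mathbb E\frac{g_2^2}{(bg_1^2+g_2^2)^{1/2}}
=\sqrt{\frac2\pi}\int_0^{\pi/2}\frac{\sin^2t\,dt}{(b\cos^2t+\sin^2t)^{1/2}}
\sim\frac{\log b}{\sqrt{2\pi b}} .
$$
As $p\to\infty$, we have $\delta_2\to0$, so the critical value tends to $c_\beta$. In both stated cases $h^2\gamma(b)^2\to c^2$. For $D^*$ at the first signal strength, $h\gamma(b)\to0$. ∎

## Appendix B. Comments on benchmark correlation structures

### B.1 Compound symmetry and AR(1)

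If $R$ is invariant under a transitive group of coordinate permutations, uniqueness in Proposition 2.1 forces equal weights. Thus $\kappa(R)=1$ for compound-symmetric and circulant matrices. For AR(1) with fixed $|\rho|<1$, we have $\lambda_{\max}(R)\le(1+|\rho|)/(1-|\rho|)$. Then (4) gives $\kappa(R)=1+O(p^{-1})$.

### B.2 Block structures

For $R=J_{p-q}\oplus J_q$ with $1\le q\le p/2$, the rank-two formula makes the two eigenvalues proportional to $(p-q)^2$ and $q^2$. Hence $\kappa(R)=(p-q)/q$, and the distortion affects a whole block of $q$ coordinates.

For the spectrum $\lambda=(1,1,t)$ with $0<t<1$, direct integration gives
$$
\psi_\lambda(0)=A(t)=\frac{\operatorname{artanh}\sqrt{1-t}}{\sqrt{1-t}},\qquad
f_\lambda(t)=\frac{t\{A(t)-1\}}{1-t}.
$$
For $1/3<\tau<1/2$, we therefore have $K(\tau)=A(t)/\tau$, where $f_\lambda(t)=1-2\tau$. Likewise, $K_{2m+1}(m)=1/(mt)$ for $m\ge2$, where $f_\lambda(t)=1/(2m+1)$.

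### B.3 A factor loading on part of the coordinates

Let a limiting fraction $\alpha\in(0,1)$ of the coordinates have common correlation $\rho\in(0,1)$, with all other correlations zero. Let $w$ solve
$$
\mathbb E\{\alpha w(\rho g^2+1-\rho)+1-\alpha\}^{-1}=1 .
$$
The solution is unique by monotonicity and exceeds one by Jensen's inequality. Give the two groups the weights $w$ and $1$. By the law of large numbers and bounded convergence, their expected shares of $\|S\|^2$ tend to $\alpha$ and $1-\alpha$. Symmetry within each group gives $\max_j|p\Omega_{jj}-1|\to0$, and (6) yields $\kappa(R)\to w$. The equation can be evaluated through $\mathbb E(g^2+t^2)^{-1}=M(t)/t$ for $t>0$, where $M$ is the normal Mills ratio.
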